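\documentclass[oneside,english,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{babel}
\usepackage{amsthm,amssymb}
\usepackage{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{algorithm}[thm]{Algorithm}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\DeclareMathOperator{\mspan}{span}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\unit}{unit}
\DeclareMathOperator{\nnz}{nnz}

\begin{document}
\title[Finite convergence without interior points]{Set intersection problems: Finite convergence without interior points}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{90C25, 90C20, 90C05, 47J25}
\keywords{algebraic reconstruction technique, finite convergence, quadratic programming, feasibility problems.}

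\begin{abstract}
Herman's version of the Algebraic Reconstruction Technique (ART) solves a system of linear inequalities in finitely many steps if the feasible set has nonempty interior. Pang extended it with Quadratic Programming (QP) steps under the same assumption. We remove the assumption by adding one more step, a QP in at most $q$ variables. The resulting algorithm converges finitely from every starting point if and only if the feasible set has codimension at most $q$. If the feasible set contains a disc of codimension $k$ and radius $r$ centered at distance $R$ from the starting point, then $2k+4R^{2}/r^{2}+1$ QPs in at most $2k$ variables suffice, whatever the size and conditioning of the system. This count is optimal up to a constant factor. The method extends to closed convex sets whose relative interiors intersect.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

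Let $K_{1},\dots,K_{M}$ be closed convex sets in $\mathbb{R}^{n}$, each given by its projection map, and let
\begin{equation}
S:=\{x\in\mathbb{R}^{n}:L\leq Ax\leq U\}\label{eq:S}
\end{equation}
be an intersection of hyperslabs, where the entries of $L$ and $U$ may be infinite. We consider the \emph{Set Intersection Problem} (SIP) in the form
\begin{equation}
\mbox{(SIP):}\quad\mbox{Find }x\in K:=S\cap K_{1}\cap\dots\cap K_{M}.\label{eq:SIP}
\end{equation}
The problem is assumed to be feasible, and $A$ to be so large that projecting onto $S$ is impractical. Our main interest is the linear case $M=0$.

Projection algorithms treat a few constraints at a time and need little storage, but they usually reach $K$ only in the limit. The standard remedy is to overshoot each violated constraint, and this relies on $K$ having an interior. This paper shows how small Quadratic Programs (QPs) can make up for the missing dimensions.

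\subsection{Finite convergence of the ART}

Motzkin and Schoenberg \cite{MS54} proved that reflections in violated halfspaces reach a full dimensional polyhedron after finitely many steps. Herman \cite{Her75} proved the corresponding result for ART3, a version of the Algebraic Reconstruction Technique (ART) for \eqref{eq:S}. See also \cite{HC08}. Pang \cite[Algorithm 6.4]{Pan13} combined ART3 with steps of the dual active set QP algorithm of Goldfarb and Idnani \cite{GI83}, which we call the \emph{GI algorithm} as he does. The convergence theorem for this \emph{extended ART} \cite[Theorem 6.6]{Pan13} asserts that some iterate lies in $S$ if $S$ has nonempty interior. It gives no bound on the number of steps.

The assumption excludes every system that contains an equation, whether stated or implied by the inequalities. For example, ART3 oscillates forever on the two rows $x\geq0$ and $x\leq0$ in $\mathbb{R}$ unless it starts at $0$. When the interior is nonempty, relaxation methods can still need a number of steps that is not polynomial in the length of the input \cite{Gof82}.

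\subsection{Other finitely convergent algorithms}

For convex constraints, finite convergence has been obtained by overrelaxation \cite{DI88,Pol01,BWWX15,KRZ22}, by the Douglas--Rachford algorithm \cite{BDNP16}, by circumcenter methods \cite{BBILS24,GBH26}, and by perceptron steps \cite{BT26}. These results assume a condition of Slater type. Kolobov, Reich and Zalas \cite[Theorem 4.7]{KRZ22}, who unify the overrelaxation results, allow one set to have empty interior. That set must meet the interior of the intersection of the others, and one projects onto it exactly at every iteration. Bauschke and Tung \cite{BT26} give examples in which their method fails without Slater's condition. The recent result \cite{Bel26} under a relative interior condition gives quadratic convergence.

Exact methods of other kinds need no interior in the linear case. The GI algorithm applied to the whole system is one, but it may have to factor $n$ active normals. Active set conjugate gradient methods \cite{Pol69} store less, and their termination is proved by counting faces. Relaxation methods can decide the feasibility of rational systems, in a number of steps that depends on the encoding length \cite{Tel82}. The algorithm of Dadush, V\'egh and Zambelli \cite{DVZ26} works from a separation oracle, with bounds that depend on $n$ and on a condition number of the system.

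\subsection{Contributions of this paper}

We add one step to the extended ART, which we call the \emph{slice step} (Algorithm \ref{alg:slice}). It runs the GI algorithm in an affine subspace through the current iterate, spanned by at most $q$ recent step directions. Either it finds a point of $S$, or its multipliers combine at most $q+1$ rows into the next step direction. Any steps of ART3 or of the extended ART may be taken between two slice steps.

Our main result is Theorem \ref{thm:main}. It replaces the assumption of nonempty interior in \cite[Theorem 6.6]{Pan13} by
\[
\codim S\leq q,
\]
which is the old assumption when $q=0$. It also bounds the number of steps. Suppose that $S$ contains a disc of codimension $k$ and radius $r$, centered at distance $R$ from the starting point. With $q=2k$ and a suitable step length, an exactly feasible point is found within
\begin{equation}
2k+4R^{2}/r^{2}+1\label{eq:headline}
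\end{equation}
slice steps. The bound does not involve $n$, the number of rows, a Hoffman constant, or the widths of $S$ in the remaining $k$ directions. The algorithm does not know these directions or the rows responsible for them. For $k=0$, \eqref{eq:headline} is the perceptron bound up to a constant. We know of no earlier bound of this kind for $k\geq1$. It is a gain even when $S$ has an interior, since the radius of the largest ball in $S$ can be arbitrarily small compared with $r$.

Section \ref{sec:example} shows that some safeguard is needed already for $q=0$. One of the runs permitted by \cite[Algorithm 6.4]{Pan13} never terminates, although $S$ has nonempty interior. Section \ref{sec:sharp} shows that $\codim S\leq q$ is necessary for every $S$. It also shows that, in high dimension, no deterministic method based on slices improves \eqref{eq:headline} by more than a factor of $5$. In Section \ref{sec:SIP} we obtain finite convergence for \eqref{eq:SIP}, with a bound of the same order, under the condition $S\cap\ri K_{1}\cap\dots\cap\ri K_{M}\neq\emptyset$. Section \ref{sec:more} removes the need to know $r$ in the linear case and counts arithmetic operations. All results assume exact arithmetic.

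Several ingredients are known. The inequality produced by an infeasible slice is a feasibility cut in the sense of Benders \cite{Ben62}. An exact search over earlier directions gives orthogonal gradients in the conjugate gradient method, and Drori and Taylor \cite{DT20} use this for nonsmooth minimization. Our distance estimate is the one in Ridgway's proof of the perceptron theorem (see \cite{BT26}), and step lengths with divergent sum appear in \cite{DI88}. The new observation is that orthogonal cuts can substitute for an interior point: among $q+1$ orthonormal vectors, the squared components normal to the disc add up to at most $k$.

\subsection{Notation}

Listing the finite bounds in \eqref{eq:S} separately, we write
\[
S=\{x:C^{T}x\geq b\},
\]
where $C\in\mathbb{R}^{n\times m}$ has nonzero columns $c_{1},\dots,c_{m}$. The number of nonzero entries of $C$ is $\nnz(C)$. For a nonempty closed convex set $F$, we write $P_{F}$ for the projection onto $F$, $\aff F$ for its affine hull and $\ri F$ for its relative interior, and we put $\codim F:=n-\dim\aff F$. The span of the columns of a matrix $Q$ is $\mspan(Q)$, which is $\{0\}$ if $Q$ is empty. We put $\unit(h):=h/\|h\|$ for $h\neq0$, and $\unit(0):=0$.

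\section{\label{sec:prelims}Preliminaries: The GI algorithm on a slice}

For $G\in\mathbb{R}^{j\times m}$ and $f\in\mathbb{R}^{m}$, consider the QP
\begin{equation}
\min_{w\in\mathbb{R}^{j}}\ \tfrac{1}{2}\|w\|^{2}\quad\mbox{s.t.}\quad G^{T}w\geq f.\label{eq:QP}
\end{equation}
The GI algorithm starts at $w=0$ and processes one violated constraint at a time. We use the following facts, which are also set out in \cite[Section 2]{Pan13}.

\begin{thm}
\label{thm:GI}\cite{GI83} (Properties of the GI algorithm) Each iterate $w$ comes with an index set $J$ and a vector $u\geq0$ supported on $J$ such that the columns of $G_{J}$ are linearly independent,
\begin{equation}
w=Gu\quad\mbox{and}\quad G_{J}^{T}w=f_{J}.\label{eq:KKT}
\end{equation}
After finitely many steps, the algorithm either reaches the solution of \eqref{eq:QP} or finds a certificate of infeasibility
\begin{equation}
u\geq0,\quad Gu=0,\quad f^{T}u>0.\label{eq:Farkas}
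\end{equation}
The certificate is supported on a set $J\cup\{p\}$, where $u_{p}=1$ and the columns of $G_{J}$ are linearly independent.
\end{thm}

A violated constraint whose column in $G$ is zero is a certificate by itself. This covers the case $j=0$.

Let $Q\in\mathbb{R}^{n\times j}$ have orthonormal columns. We call $x+\mspan(Q)$ a \emph{slice}. The point $x+Qw$ lies in $S$ exactly when $w$ is feasible in \eqref{eq:QP} for
\begin{equation}
G=Q^{T}C\quad\mbox{and}\quad f=b-C^{T}x.\label{eq:data}
\end{equation}

\begin{algorithm}
\label{alg:slice}(Slice step) This algorithm looks for a point of $S$ in a slice, within distance $\rho$ of $x$.

\textbf{Inputs:} A point $x$, a matrix $Q$ with orthonormal columns, and $\rho\in(0,\infty]$.

\textbf{Outputs:} Either a point $y\in S$ with $\|y-x\|\leq\rho$, or a \emph{cut} $(g,d)$.

\texttt{01} Run the GI algorithm on \eqref{eq:QP} with the data \eqref{eq:data} until line 2 or 3 applies.

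\texttt{02} If $w$ is feasible and $\|w\|\leq\rho$, the step \emph{succeeds}. Return $y=x+Qw$.

\texttt{03} If $\|w\|>\rho$ or a certificate is found, the step \emph{fails}.

\texttt{04} $\quad$With $u$ from \eqref{eq:KKT} or \eqref{eq:Farkas} respectively, return
\[
g=\frac{Cu}{\|Cu\|}\quad\mbox{and}\quad d=\frac{f^{T}u}{\|Cu\|}.
\]
\end{algorithm}

The reader may take $\rho=\infty$ until Section \ref{sec:SIP}. A finite $\rho$ allows the QP to be abandoned early.

\begin{prop}
\label{prop:cut}(Properties of a cut) Suppose that $S\neq\emptyset$ and the slice step fails. Then $(g,d)$ is well defined, $\|g\|=1$, $d>0$,
\begin{equation}
g^{T}(s-x)\geq d\mbox{ for all }s\in S,\quad\mbox{and}\quad\|Q^{T}g\|\leq d/\rho.\label{eq:cut}
\end{equation}
\end{prop}

\begin{proof}
If $u$ comes from \eqref{eq:Farkas}, then $f^{T}u>0$ and $Q^{T}Cu=0$. If $u$ comes from \eqref{eq:KKT} with $\|w\|>\rho$, then $Q^{T}Cu=w$ and $f^{T}u=w^{T}Gu=\|w\|^{2}>\rho\|w\|$. In both cases $f^{T}u>0$ and $\|Q^{T}Cu\|\leq f^{T}u/\rho$. For $s\in S$, we have
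\[
(Cu)^{T}(s-x)\geq u^{T}(b-C^{T}x)=f^{T}u>0.
\]
Hence $Cu\neq0$, and dividing by $\|Cu\|$ gives \eqref{eq:cut}.
\end{proof}

\begin{rem}
(Storage) The matrix $G$ need not be formed. One checks the rows individually at $x+Qw$, and computes $Q^{T}c_{p}$ only when constraint $p$ is to enter. If $Q$ has at most $q$ columns, then the active set has at most $q$ members, and $O((q+1)n)$ numbers are stored besides the data.
\end{rem}

\section{\label{sec:ART}Finite convergence of the ART with slice steps}

In this section, we insert the slice step into the extended ART and prove the main theorem.

\begin{algorithm}
\label{alg:ART}(ART with slice steps) This algorithm finds a point of $S$. It takes a starting point $x^{0}$, an integer $q\geq0$, a radius $\rho\in(0,\infty]$ and positive numbers $\varepsilon_{1},\varepsilon_{2},\dots$.

\texttt{01} Set $x=x^{0}$.

\texttt{02} For $i=1,2,\dots$

\texttt{03} $\quad$Set $Q$ to be the empty matrix.

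\texttt{04} $\quad$Repeat $q+1$ times

\texttt{05} $\quad\quad$Optionally, replace $x$ by any $x'$ with $\|x'-s\|\leq\|x-s\|$ for all $s\in S$.

\texttt{06} $\quad\quad$Perform the slice step on $(x,Q,\rho)$. If it succeeds, return $y$.

\texttt{07} $\quad\quad$Let $x\leftarrow x+\alpha g$ for any $\alpha\in[\varepsilon_{i},\max\{\varepsilon_{i},2d-\varepsilon_{i}\}]$.

\texttt{08} $\quad\quad$Let $v=\unit((I-QQ^{T})g)$. If $v\neq0$, append $v$ to $Q$.

\texttt{09} $\quad$end Repeat

\texttt{10} end For
\end{algorithm}

We call one pass through lines 5--8 an \emph{iteration}, and the $q+1$ iterations with the same $i$ a \emph{cycle}. In line 6, the matrix $Q$ always has at most $q$ columns.

\begin{rem}
\label{rem:lines}(Lines 5 and 7 of Algorithm \ref{alg:ART}) If $F\supset S$ is closed and convex and $\lambda\in[0,2]$, then the map $x\mapsto x+\lambda(P_{F}(x)-x)$ does not increase the distance to any point of $S$. Every iterate of ART3, and each of the points $x_{\circ}$, $x_{\times}$ and $x_{+}$ of the extended ART, is obtained from the starting point by composing such maps. So line 5 may consist of any finite run of either algorithm, with any choice of steps and any order of the rows. In line 7, if $d\geq\varepsilon_{i}$, the choices include the projection onto the halfspace in \eqref{eq:cut} and extend to within $\varepsilon_{i}$ of the reflection.
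\end{rem}

\begin{defn}
\label{def:disc}(Disc) Let $0\leq k\leq n$ and $r>0$. A \emph{$(k,r)$-disc} with center $z$ is a set $\{z+h:h\in V,\ \|h\|\leq r\}$, where $V$ is a linear subspace of codimension $k$. We write $E:=V^{\perp}$. For $q\geq k$, we put
\[
\theta:=1-\frac{k}{q+1}\in(0,1].
\]
\end{defn}

A nonempty convex set contains a $(k,r)$-disc for some $r>0$ exactly when its codimension is at most $k$. We measure progress by the distance to the center of such a disc.

\begin{prop}
\label{prop:one}(Progress in one iteration) Suppose that $S$ contains a $(k,r)$-disc with center $z$, where $r\leq\rho$. Suppose that the slice step fails at $x$, and let $\alpha$ and $v$ be as in lines 7 and 8. Then
\begin{equation}
\|x+\alpha g-z\|^{2}\leq\|x-z\|^{2}+\varepsilon_{i}^{2}-2\varepsilon_{i}r\big(1-\|P_{E}v\|^{2}\big).\label{eq:one}
\end{equation}
\end{prop}

\begin{proof}
Let $\mu=g^{T}(z-x)$, and let $Q$ be the matrix used in the slice step. The point $s=z-r\unit(P_{V}g)$ lies in the disc. So \eqref{eq:cut} and $r\leq\rho$ give
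\begin{equation}
\mu\geq d+r\|P_{V}g\|\geq r\big(\|Q^{T}g\|+\|P_{V}g\|\big).\label{eq:mu}
\end{equation}
We claim that
\begin{equation}
\mu\geq r\big(1-\|P_{E}v\|^{2}\big).\label{eq:mu2}
\end{equation}
If $v=0$, then $\|Q^{T}g\|=1$ and the claim follows from \eqref{eq:mu}. Otherwise $g=\gamma v+QQ^{T}g$, where $\gamma=v^{T}g\in(0,1]$ and $\gamma^{2}+\|Q^{T}g\|^{2}=1$. Then $\|v-\gamma g\|^{2}=1-\gamma^{2}=\|Q^{T}g\|^{2}$, so
\[
1-\|P_{E}v\|^{2}=\|P_{V}v\|^{2}\leq\|P_{V}v\|\leq\|v-\gamma g\|+\gamma\|P_{V}g\|\leq\|Q^{T}g\|+\|P_{V}g\|.
\]
This proves \eqref{eq:mu2}.

Next, $\|x+\alpha g-z\|^{2}=\|x-z\|^{2}+\alpha^{2}-2\alpha\mu$. If $\alpha>\varepsilon_{i}$, then $\alpha+\varepsilon_{i}\leq2d\leq2\mu$. Hence in all cases
\[
(\alpha^{2}-2\alpha\mu)-(\varepsilon_{i}^{2}-2\varepsilon_{i}\mu)=(\alpha-\varepsilon_{i})(\alpha+\varepsilon_{i}-2\mu)\leq0.
\]
Together with \eqref{eq:mu2}, this gives \eqref{eq:one}.
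\end{proof}

The estimate \eqref{eq:one} gives no progress when $v\in E$. The next result limits how much can be lost in this way.

\begin{prop}
\label{prop:count}(Progress over cycles) Let $E$ be a subspace of dimension $k\leq q$. Divide a sequence $v_{1},v_{2},\dots$ into consecutive blocks of $q+1$ vectors, and suppose that the nonzero vectors in each block are orthonormal. Put $\beta_{t}=1-\|P_{E}v_{t}\|^{2}\geq0$. Then the sum of the $\beta_{t}$ over each complete block is at least $\theta(q+1)$, and
\begin{equation}
\sum_{t=1}^{T}\beta_{t}\geq\theta\max\{T-k,0\}\quad\mbox{for every }T.\label{eq:count}
\end{equation}
\end{prop}

\begin{proof}
Let $e_{1},\dots,e_{k}$ be an orthonormal basis of $E$. If $t$ ranges over part of one block, then Bessel's inequality gives
\[
\sum_{t}\|P_{E}v_{t}\|^{2}=\sum_{l=1}^{k}\sum_{t}(e_{l}^{T}v_{t})^{2}\leq k.
\]
So any $j$ of the $\beta_{t}$ from one block have sum at least $\max\{j-k,0\}$. For $j=q+1$, this is $\theta(q+1)$. Write $T=N(q+1)+j$ with $0\leq j\leq q$. Since $0<\theta\leq1$, the sum in \eqref{eq:count} is at least
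\[
N\theta(q+1)+\max\{j-k,0\}\geq\theta(T-k).
\]
It is also nonnegative.
\end{proof}

We can now prove finite convergence.

\begin{thm}
\label{thm:main}(Finite convergence of Algorithm \ref{alg:ART}) The following statements hold for all choices made in lines 5--7 of Algorithm \ref{alg:ART}.

(a) Suppose that $S\neq\emptyset$ and $\codim S\leq q$. If $\varepsilon_{i}\to0$ and $\sum_{i}\varepsilon_{i}=\infty$, then the algorithm returns a point of $S$ after finitely many iterations.

(b) Suppose that $S$ contains a $(k,r)$-disc with center $z$, where $k\leq q$ and $r\leq\rho$. Let $R=\|x^{0}-z\|$. If $\varepsilon_{i}=\varepsilon\leq\theta r$ for all $i$, then the algorithm returns a point of $S$, and the number of slice steps that fail is at most
\[
2k+\frac{R^{2}}{\varepsilon\theta r}.
\]
In particular, this number is at most $2k+4R^{2}/r^{2}$ if $q\geq2k$ and $\varepsilon=r/2$.
\end{thm}

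\begin{proof}
The nonzero vectors $v$ produced in one cycle are orthonormal, so Proposition \ref{prop:count} applies to them. Line 5 does not increase the distance to any point of $S$.

(a) Let $k=\codim S$, and choose a $(k,r)$-disc in $S$ with $r\leq\rho$ and center $z$. Suppose that every slice step fails. By Propositions \ref{prop:one} and \ref{prop:count}, the change in $\|x-z\|^{2}$ over cycle $i$ is at most $(q+1)(\varepsilon_{i}^{2}-2\varepsilon_{i}\theta r)$. For large $i$ we have $\varepsilon_{i}\leq\theta r$, so this change is at most $-(q+1)\theta r\varepsilon_{i}$. Since $\sum_{i}\varepsilon_{i}=\infty$, the quantity $\|x-z\|^{2}$ eventually becomes negative, which is impossible.

(b) Suppose that the first $T$ slice steps fail, and let $x$ be the point after iteration $T$. The same two propositions give
\begin{equation}
\|x-z\|^{2}\leq R^{2}+T\varepsilon^{2}-2\varepsilon\theta r\max\{T-k,0\}.\label{eq:master}
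\end{equation}
This holds for every $\varepsilon>0$. If $\varepsilon\leq\theta r$, then $T\varepsilon^{2}\leq T\varepsilon\theta r$, and \eqref{eq:master} gives $0\leq R^{2}-\varepsilon\theta r(T-2k)$. This is the stated bound. Finally, $q\geq2k$ implies $\theta>1/2$.
\end{proof}

\begin{rem}
(Choice of $k$ and $q$) The disc is not an input, so part (b) holds for all admissible discs at once. In particular, $k$ may exceed $\codim S$, so as to leave out directions in which $S$ is thin. If no bound on $\codim S$ is known, one can let $q$ increase between cycles, without bound but as slowly as desired. Once $q\geq k$ we have $\theta\geq1/(k+1)$, and the proof of part (a) applies to every consistent system.
\end{rem}

\section{\label{sec:example}A simple example}

Theorem \ref{thm:main} places no restriction on the steps of the extended ART taken in line 5. In this section, we show that the extended ART alone needs such a restriction, even when $S$ has nonempty interior. Nothing later depends on the example.

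We recall the relevant part of \cite[Algorithm 6.4]{Pan13}. It keeps a base point $x_{\circ}$, the projection $x_{\times}$ of $x_{\circ}$ onto some of the halfspaces, and the point
\[
x_{+}=x_{\times}+\min\{t/2,1\}(x_{\times}-x_{\circ}).
\]
Here $t$ is the largest number for which $x_{\times}+t(x_{\times}-x_{\circ})$ lies in all hyperslabs active at $x_{\times}$. The rows are visited cyclically. Case 2 of the algorithm occurs when both $x_{\times}$ and $x_{+}$ violate the current row, the latter by at most half the width of the hyperslab. Two steps are then permitted. Step ($P_{\circ}$), which is marked as preferred, keeps $x_{\circ}$ and adds the row to the QP. Step ($P_{+}$) makes $x_{+}$ the base point and projects from there.

In $\mathbb{R}^{3}$, take the hyperslabs $0\leq a_{j}^{T}x\leq200$, where
\[
a_{1}=(1,3,0),\quad a_{2}=(1,-3,0),\quad a_{3}=(0,2,-1),\quad a_{4}=(0,-1,1).
\]
The point $(7,2,3)$ is interior to $S$. Start with all three points equal to $(-25,0,0)$. Case 2 occurs in each of the following steps.
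\begin{center}
\medskip
\begin{tabular}{|c|c|c|c|c|}
\hline
Row & Step & $x_{\circ}$ & $x_{\times}$ & $x_{+}$\\
\hline
1 & ($P_{+}$) & $(-25,0,0)$ & $(-22.5,7.5,0)$ & $(-20,15,0)$\\
2 & ($P_{+}$) & $(-20,15,0)$ & $(-13.5,-4.5,0)$ & $(-7,-24,0)$\\
3 & ($P_{+}$) & $(-7,-24,0)$ & $(-7,-4.8,-9.6)$ & $(-7,14.4,-19.2)$\\
4 & ($P_{\circ}$) & $(-7,-24,0)$ & $(-7,0,0)$ & $(-7,0,0)$\\
\hline
\end{tabular}
\medskip
\end{center}
In the last step, $x_{\times}-x_{\circ}=24a_{3}+24a_{4}$, so $x_{\times}$ is the projection onto rows 3 and 4. Since $a_{4}^{T}(x_{\times}-x_{\circ})=-24<0$, we get $t=0$ and $x_{+}=x_{\times}$.

Rows 3 and 4 are now active at $x_{+}$, and an implementation may pass them to the next step ($P_{+}$). That step uses \cite[Algorithm 3.6]{Pan13}, which projects $a_{1}$ onto the span of the active normals and drops any one with a positive coefficient. The projection is $3a_{3}+3a_{4}$, so row 4 may be dropped. Then row 3 is dropped because $a_{3}^{T}a_{1}>0$. Thus the next sweep can repeat the table with every point multiplied by $7/25$, and so on. The first coordinate of $x_{+}$ stays negative. Rows 1 and 2 force it to be nonnegative on $S$, so $x_{+}$ never lies in $S$.

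Hence \cite[Theorem 6.6]{Pan13} does not hold for all permitted runs. Its proof takes all late steps to be full reflections, which fails when $t=0$. The example says nothing against runs that always take the preferred step. By Theorem \ref{thm:main}(a), inserting slice steps with $q=0$, however rarely, makes every run terminate.

\section{\label{sec:sharp}Sharpness of the finite convergence result}

We first show that the condition in Theorem \ref{thm:main}(a) cannot be weakened for any system.

\begin{thm}
\label{thm:nec}(Necessity of the codimension condition) Suppose that $S\neq\emptyset$ and $\codim S>q$, and fix any positive sequence $\{\varepsilon_{i}\}$. Run Algorithm \ref{alg:ART} with $\rho=\infty$ and $\alpha=\varepsilon_{i}$, skipping line 5. Then for almost every $x^{0}$, the algorithm never terminates.
\end{thm}

\begin{proof}
Since $\rho=\infty$, every cut comes from a certificate \eqref{eq:Farkas}. The certificate is determined by $Q$, $J$ and $p$, because $Q^{T}Cu=0$, $u_{p}=1$, and the columns of $Q^{T}C_{J}$ are linearly independent. So for each $Q$, the vector $g$ lies in a finite set that does not depend on $x$. By induction, the pair $(x-x^{0},Q)$ at any given iteration lies in a finite set that does not depend on $x^{0}$.

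If the slice step succeeds at such a pair $(h,Q)$, then $x^{0}\in\aff S-h+\mspan(Q)$. This affine subspace has dimension at most $n-\codim S+q<n$. The starting points that allow termination therefore lie in a countable union of null sets.
\end{proof}

Next, we compare Theorem \ref{thm:main}(b) with all methods that use the same information.

\begin{defn}
(Slice method) A \emph{$q$-slice method} is a deterministic algorithm that has access to $S$ only through queries of the following kind. It names an affine subspace of dimension at most $q$. If the subspace meets $S$, it receives a point of the intersection. Otherwise the query \emph{fails}, and it receives a linear inequality that holds on $S$ and is violated at every point of the subspace.
\end{defn}

The reply to a failed query gives a cut satisfying \eqref{eq:cut} with $\rho=\infty$. Since the proof of Theorem \ref{thm:main} uses only Proposition \ref{prop:cut} about the cuts, Algorithm \ref{alg:ART} with $\rho=\infty$ and without line 5 is a $q$-slice method with the same guarantees. The next proof uses the resisting oracle technique of \cite{NY83}.

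\begin{thm}
\label{thm:lower}(Lower bounds for slice methods) Let $k,q\geq0$ and $R,r>0$. Suppose that either

(a) $N=k+\lceil R^{2}/r^{2}\rceil-1$ and $n\geq N+q+1$, or

(b) $q<k\leq n$, and $N$ is any positive integer.

\noindent Then for every $q$-slice method there is a polyhedron $S\subset\mathbb{R}^{n}$, containing a $(k,r)$-disc with center within distance $R$ of the origin, on which the first $N$ queries fail for suitable replies. Each reply is a single row of the system.
\end{thm}

\begin{proof}
In both cases we construct the first $N$ replies, and let $S$ be the set where these $N$ inequalities hold. The replies are then valid for $S$.

(a) Let query $t\leq N$ be $x_{t}+W_{t}$, where $W_{t}$ is a linear subspace. Choose a unit vector $g_{t}$ orthogonal to $x_{t}$, $W_{t}$ and $g_{1},\dots,g_{t-1}$. This is possible because $q+t<n$. The reply is $g_{t}^{T}y\geq\delta$, where $\delta>0$ is fixed in advance so that
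\[
k\delta^{2}+(N-k)(r+\delta)^{2}\leq R^{2}.
\]
Such a $\delta$ exists because $0\leq N-k<R^{2}/r^{2}$. The reply is violated on $x_{t}+W_{t}$, where $g_{t}^{T}y=0$. Put
\[
z=\delta\sum_{t=1}^{k}g_{t}+(r+\delta)\sum_{t=k+1}^{N}g_{t}\quad\mbox{and}\quad V=\{g_{1},\dots,g_{k}\}^{\perp}.
\]
Then $\|z\|\leq R$, and $g_{t}^{T}(z+h)\geq\delta$ for all $t\leq N$ and all $h\in V$ with $\|h\|\leq r$.

(b) Fix a subspace $E$ of dimension $k$, and let $O_{0}=\{y\in E:\|y\|<R\}$. Suppose that $O_{t-1}$ is nonempty and open in $E$. The projection of query $t$ onto $E$ has dimension less than $k$. So there is a unit vector $g_{t}\in E$ such that $g_{t}^{T}y$ has a constant value $\gamma_{t}$ on the queried subspace. After changing signs if necessary, there is a $\delta_{t}>0$ for which
\[
O_{t}=\{y\in O_{t-1}:g_{t}^{T}y>\gamma_{t}+\delta_{t}\}
\]
is nonempty, and this set is open in $E$. The reply is $g_{t}^{T}y\geq\gamma_{t}+\delta_{t}$. For any $z\in O_{N}$, we have $\|z\|<R$ and $z+E^{\perp}\subset S$.
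\end{proof}

Thus for $q<k$, no slice method has a bound in terms of $k$, $n$ and $R/r$. For every $q$, a slice method can need $k+\lceil R^{2}/r^{2}\rceil$ queries in high dimension, even with unlimited storage and knowledge of $k$, $R$ and $r$. The bound \eqref{eq:headline} is at most $5$ times this number. We do not claim that the factor $\theta^{-2}$, which Theorem \ref{thm:main}(b) gives for $\varepsilon=\theta r$, is optimal when $q$ is close to $k$.

\section{\label{sec:SIP}Convex sets with intersecting relative interiors}

We return to the SIP \eqref{eq:SIP}. Any of the sets $K_{l}$ may have empty interior, and their affine hulls are not known. The difficulty is that a projection onto $K_{l}$ can give a normal that is nearly orthogonal to $\aff K_{l}$. Such a normal gives little progress, and it does not define an equation either. Two more projections resolve this.

\begin{prop}
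\label{prop:probe}(An equation or a point of the affine hull) Let $F$ be a nonempty closed convex set, let $y\notin F$, and put
\begin{equation}
y_{1}=P_{F}(y),\quad y_{2}=P_{F}(2y_{1}-y),\quad y_{3}=2y_{1}-y_{2}.\label{eq:probe}
\end{equation}

(a) If $y_{2}=y_{1}$, then the equation $(y_{1}-y)^{T}(s-y_{1})=0$ holds for all $s\in F$, and fails for $s=y$.

(b) If $y_{2}\neq y_{1}$, then $y_{3}\in(\aff F)\setminus F$ and $\|y_{3}-y\|\leq\|y_{1}-y\|$.
\end{prop}

\begin{proof}
Let $h=y_{1}-y\neq0$ and $e=y_{2}-y_{1}$. The two projections give
\begin{equation}
h^{T}(s-y_{1})\geq0\quad\mbox{and}\quad(h-e)^{T}(s-y_{2})\leq0\quad\mbox{for all }s\in F.\label{eq:VI}
\end{equation}
If $e=0$, these give the equation in (a). Its left side is $-\|h\|^{2}$ at $s=y$.

If $e\neq0$, then taking $s=y_{1}$ in the second inequality gives $h^{T}e\geq\|e\|^{2}>0$. So $h^{T}(y_{3}-y_{1})=-h^{T}e<0$, and $y_{3}\notin F$ by the first inequality. The point $y_{3}$ is an affine combination of $y_{1},y_{2}\in F$. Lastly,
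\[
\|y_{3}-y\|^{2}=\|h-e\|^{2}=\|h\|^{2}-2h^{T}e+\|e\|^{2}\leq\|h\|^{2}.\qedhere
\]
\end{proof}

\begin{algorithm}
\label{alg:SIP}(Algorithm for the SIP) This algorithm finds a point of the set $K$ in \eqref{eq:SIP}. It takes $x^{0}$, an integer $q\geq0$, and positive real sequences $\{\rho_{i}\}$ and $\{\varepsilon_{i}\}$.

\texttt{01} Set $x=x^{0}$ and $S'=S$.

\texttt{02} For $i=1,2,\dots$

\texttt{03} $\quad$Set $Q$ to be the empty matrix.

\texttt{04} $\quad$Repeat $q+1$ times

\texttt{05} $\quad\quad$Optionally, replace $x$ by any $x'$ with $\|x'-s\|\leq\|x-s\|$ for all $s\in K$.

\texttt{06} $\quad\quad$Perform the slice step for $S'$ on $(x,Q,\rho_{i})$.

\texttt{07} $\quad\quad$If it fails, let $v=\unit((I-QQ^{T})g)$ and go to line 13.

\texttt{08} $\quad\quad$If the point $y$ that it found lies in $K$, return $y$.

\texttt{09} $\quad\quad$Choose $l$ with $y\notin K_{l}$. Compute \eqref{eq:probe} for $F=K_{l}$, and let $v=0$.

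\texttt{10} $\quad\quad$If $\|y_{1}-y\|\geq2\rho_{i}$, let $g=\unit(y_{1}-y)$ and go to line 13.

\texttt{11} $\quad\quad$If $y_{2}\neq y_{1}$, let $g=\unit(P_{K_{l}}(y_{3})-y_{3})$ and go to line 13.

\texttt{12} $\quad\quad$Let $S'\leftarrow S'\cap\{s:(y_{1}-y)^{T}(s-y_{1})=0\}$ and go to line 6.

\texttt{13} $\quad\quad$Let $x\leftarrow x+\varepsilon_{i}g$. If $v\neq0$, append $v$ to $Q$.

\texttt{14} $\quad$end Repeat

\texttt{15} end For
\end{algorithm}

Each slice step is followed by at most $M+2$ projections, including those that test whether $y\in K$.

\begin{thm}
\label{thm:SIP}(Finite convergence of Algorithm \ref{alg:SIP})

(a) Suppose that $S\cap\ri K_{1}\cap\dots\cap\ri K_{M}\neq\emptyset$ and $\codim K\leq q$. If $\rho_{i}\to0$, $\sum_{i}\rho_{i}^{2}=\infty$ and $\varepsilon_{i}=\rho_{i}/(q+1)$, then the algorithm returns a point of $K$ after finitely many slice steps.

(b) Suppose that $K$ contains a $(k,r)$-disc with center $z$, where $k\leq q$, and that
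\begin{equation}
\{s\in\aff K_{l}:\|s-z\|\leq r\}\subset K_{l}\quad\mbox{for }l=1,\dots,M.\label{eq:relball}
\end{equation}
Let $R=\|x^{0}-z\|$. If $\rho_{i}=\rho\leq r/4$ and $\varepsilon_{i}=\theta\rho$ for all $i$, then the algorithm returns a point of $K$ after at most $3k+1+R^{2}/(\theta\rho)^{2}$ slice steps.
\end{thm}

\begin{proof}
In case (a), let $z$ be the midpoint of a point of $\ri K$ and a point of $S\cap\bigcap_{l}\ri K_{l}$. The open segment joining a relative interior point of a convex set to any point of the set lies in the relative interior \cite[Theorem 6.1]{Roc70}. So $z$ lies in $\ri K$ and in every $\ri K_{l}$. Thus in both cases we have a $(k,r)$-disc in $K$ with $k\leq q$ whose center $z$ satisfies \eqref{eq:relball}. By Proposition \ref{prop:probe}(a), we always have $K\subset S'\subset S$.

We first show that line 12 is executed at most $k$ times. Each added equation holds on the disc, so its normal lies in $E$. When an equation is added, both $y$ and $z$ satisfy the equations added earlier, while only $z$ satisfies the new one. So $z-y$ is orthogonal to the earlier normals and not to the new normal. The normals are therefore linearly independent, and $\dim E=k$.

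Next, we claim that if $\rho_{i}\leq r/4$, then at line 13
\begin{equation}
g^{T}(z-x)\geq\rho_{i}\big(1-\|P_{E}v\|^{2}\big).\label{eq:SIPmargin}
\end{equation}
If $g$ comes from a failed slice step, this is \eqref{eq:mu2} for the concentric disc of radius $\rho_{i}$ in $S'$. In the other cases $v=0$ and $\|y-x\|\leq\rho_{i}$. If $g$ comes from line 10, then $g^{T}(z-y_{1})\geq0$, so
\[
g^{T}(z-x)\geq\|y_{1}-y\|-\|y-x\|\geq\rho_{i}.
\]
If $g$ comes from line 11, then Proposition \ref{prop:probe}(b) shows that $g$ is a unit vector parallel to $\aff K_{l}$ and that $\|y_{3}-y\|<2\rho_{i}$. By \eqref{eq:relball}, the point $z-rg$ lies in $K_{l}$. Every $s\in K_{l}$ satisfies $g^{T}(s-y_{3})\geq0$, so $g^{T}(z-y_{3})\geq r$. Hence
\[
g^{T}(z-x)\geq r-\|y_{3}-y\|-\|y-x\|\geq r-3\rho_{i}\geq\rho_{i}.
\]
This proves \eqref{eq:SIPmargin}.

It follows that, when $\rho_{i}\leq r/4$, the change in $\|x-z\|^{2}$ at line 13 is at most $\varepsilon_{i}^{2}-2\varepsilon_{i}\rho_{i}(1-\|P_{E}v\|^{2})$. Proposition \ref{prop:count} applies to the vectors $v$ at the successive executions of line 13.

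In case (a), we have $\theta\geq1/(q+1)$, so $\varepsilon_{i}\leq\theta\rho_{i}$. For large $i$, a complete cycle therefore decreases $\|x-z\|^{2}$ by at least $(q+1)\theta\rho_{i}\varepsilon_{i}=\theta\rho_{i}^{2}$. Since $\sum_{i}\rho_{i}^{2}=\infty$, only finitely many cycles are completed.

In case (b), if line 13 is executed $T$ times, then
\[
0\leq R^{2}+T\theta^{2}\rho^{2}-2\theta^{2}\rho^{2}(T-k),
\]
so $T\leq2k+R^{2}/(\theta\rho)^{2}$. Every slice step that does not end the algorithm leads to line 12 or line 13, which gives the stated count.
\end{proof}

\section{\label{sec:more}More on the step length and the cost}

The best step length in Theorem \ref{thm:main}(b) depends on $r$. In this section, we obtain nearly the same bound without knowing $r$ or $R$. We bisect on the exponent of the step length, guided by the distance that the iterates travel. Carmon and Hinder \cite{CH22} used this idea for the stochastic gradient method.

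Assume that $x^{0}\notin S$, and let
\[
d_{0}:=\max_{p}\frac{b_{p}-c_{p}^{T}x^{0}}{\|c_{p}\|}>0\quad\mbox{and}\quad\lambda_{j}:=2^{j}d_{0}.
\]
The \emph{trial} $(T,j)$ runs at most $T$ iterations of Algorithm \ref{alg:ART} from $x^{0}$, with $\rho=\infty$ and $\alpha=\varepsilon_{i}=\lambda_{j}/\sqrt{T}$, skipping line 5. A trial that finds no point of $S$ is \emph{long} if its last iterate is farther than $2\lambda_{j}$ from $x^{0}$, and \emph{short} otherwise.

\begin{algorithm}
\label{alg:search}(Search for the step length) This algorithm takes only $x^{0}$ and $q$. It stops as soon as a trial finds a point of $S$.

\texttt{01} For $T=1,2,4,\dots$

\texttt{02} $\quad$Run the trials $(T,j)$ for $j=0,1,2,4,8,\dots$ until one is short.

\texttt{03} $\quad$If $j>0$, bisect between the last two values of $j$ to find an integer $j$

\texttt{04} $\quad\quad$such that $(T,j-1)$ is long and $(T,j)$ is short.

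\texttt{05} end For
\end{algorithm}

The bisection keeps a long trial at its lower end and a short trial at its upper end, so it needs no monotonicity.

\begin{thm}
\label{thm:search}(Convergence of Algorithm \ref{alg:search}) Suppose that $S$ contains a $(k,r)$-disc with center $z$, where $k\leq q$, and let $R=\|x^{0}-z\|$. Then Algorithm \ref{alg:search} finds a point of $S$ after
\[
O\left(\Big(1+k+\frac{R^{2}}{\theta^{2}r^{2}}\Big)\log_{2}\log_{2}\frac{4R}{d_{0}}\right)
\]
slice steps, where the implied constant is absolute.
\end{thm}

\begin{proof}
Consider an unsuccessful trial $(T,j)$ with last iterate $x$, and let $\Delta=\|x-x^{0}\|$. Since $\|x-z\|^{2}\geq(\Delta-R)^{2}$, inequality \eqref{eq:master} gives
\begin{equation}
\Delta^{2}+\frac{2\lambda_{j}\theta r\max\{T-k,0\}}{\sqrt{T}}\leq\lambda_{j}^{2}+2\Delta R.\label{eq:trial}
\end{equation}
If the trial is long, then $\Delta^{2}<\Delta^{2}/4+2\Delta R$. So $\Delta<8R/3$, and $\lambda_{j}<4R/3$. In particular, $j<\Lambda:=\log_{2}(4R/d_{0})$. We have $d_{0}\leq R$ because $z\in S$, so $\Lambda\geq2$. Hence $O(\log_{2}\Lambda)$ trials are run for each $T$.

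Suppose that all trials for some $T>k$ are unsuccessful. Then we have a short trial $(T,j)$ such that either $j=0$ or $(T,j-1)$ is long. In both cases $\lambda_{j}\leq8R/3$. Using $\Delta\leq2\lambda_{j}$ in \eqref{eq:trial}, we get
\[
\frac{\theta r(T-k)}{\sqrt{T}}\leq\frac{\lambda_{j}}{2}+2R\leq\frac{10R}{3}.
\]
Since $(T-k)^{2}/T\geq T-2k$, this gives $T\leq2k+12R^{2}/(\theta r)^{2}$. The algorithm therefore stops no later than at the first power of $2$ exceeding this number. Each trial has at most $T$ slice steps, and summing over $T$ gives the result.
\end{proof}

So far we have counted slice steps, and not the steps of the GI algorithm inside them. For fixed $q$, another solver gives a bound on the total work.

\begin{prop}
\label{prop:cost}(Cost for fixed $q$) Let $q$ be fixed and $\rho=\infty$. Then a point of $S$ in the slice, or a cut as in Proposition \ref{prop:cut}, can be found with $O(\nnz(C)+n)$ arithmetic operations, comparisons and square roots.
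\end{prop}

\begin{proof}
The data \eqref{eq:data} can be formed within this bound, and $m\leq\nnz(C)$. Megiddo \cite{Meg84} proved that a linear program with $m$ constraints in a fixed number of variables can be solved in $O(m)$ operations. We use this to find a $w$ with $G^{T}w\geq f$, or to determine that there is none.

Suppose that we have an infeasible subsystem of $m'\geq q+2$ constraints. Divide it into $q+2$ groups whose sizes differ by at most one. By Helly's theorem, it contains an infeasible subsystem of at most $q+1$ constraints. So some group can be deleted without losing infeasibility, and $q+2$ linear programs find such a group. Each deletion removes at least $m'/(2q+4)$ constraints. After $O(m)$ operations in total, at most $q+1$ constraints remain. The GI algorithm applied to these gives a certificate \eqref{eq:Farkas} in a number of operations that depends only on $q$, and the cut is formed as in Algorithm \ref{alg:slice}.
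\end{proof}

For fixed $k$, Theorem \ref{thm:main}(b) with $q=2k$ and line 5 skipped now gives an exactly feasible point in
\[
O\big((1+R^{2}/r^{2})(\nnz(C)+n)\big)
\]
operations. Unlike the constants in our counts of slice steps, the constant here grows rapidly with $k$.

\section{Conclusion}

QPs in $q$ variables allow the ART to converge finitely on feasible sets of codimension up to $q$, and this range is exact. With QPs in $2k$ variables, any $k$ missing or thin directions cost only an additive $O(k)$ steps and a constant factor over the perceptron bound. The same method solves the SIP in finitely many steps when the relative interiors of the nonpolyhedral sets meet in $S$. We have not determined the best bound for $q$ close to $k$, and we have not studied the effect of rounding errors.

\begin{thebibliography}{BWWX15}

\bibitem[BDNP16]{BDNP16} H.H. Bauschke, M.N. Dao, D. Noll and H.M. Phan, \emph{On Slater's condition and finite convergence of the Douglas--Rachford algorithm for solving convex feasibility problems in Euclidean spaces}, J. Global Optim. \textbf{65} (2016), 329--349.

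\bibitem[BT26]{BT26} H.H. Bauschke and T.T. Tung, \emph{Finite convergence of a generalized perceptron algorithm}, arXiv:2604.22265 (2026).

\bibitem[BWWX15]{BWWX15} H.H. Bauschke, C. Wang, X. Wang and J. Xu, \emph{On the finite convergence of a projected cutter method}, J. Optim. Theory Appl. \textbf{165} (2015), 901--916.

\bibitem[BBILS24]{BBILS24} R. Behling, Y. Bello-Cruz, A.N. Iusem, D. Liu and L.-R. Santos, \emph{A finitely convergent circumcenter method for the convex feasibility problem}, SIAM J. Optim. \textbf{34} (2024), 2535--2556.

\bibitem[Bel26]{Bel26} Y. Bello-Cruz, \emph{Q-quadratic convergence of the centralized circumcentered-reflection method under a relative interior condition}, arXiv:2604.11450 (2026).

\bibitem[Ben62]{Ben62} J.F. Benders, \emph{Partitioning procedures for solving mixed-variables programming problems}, Numer. Math. \textbf{4} (1962), 238--252.

\bibitem[CH22]{CH22} Y. Carmon and O. Hinder, \emph{Making SGD parameter-free}, Proceedings of the 35th Conference on Learning Theory, 2022.

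\bibitem[DVZ26]{DVZ26} D. Dadush, L.A. V\'egh and G. Zambelli, \emph{On finding exact solutions of linear programs in the oracle model}, arXiv:2606.11820 (2026). Earlier version in SODA 2022.

\bibitem[DI88]{DI88} A.R. De Pierro and A.N. Iusem, \emph{A finitely convergent ``row-action'' method for the convex feasibility problem}, Appl. Math. Optim. \textbf{17} (1988), 225--235.

\bibitem[DT20]{DT20} Y. Drori and A.B. Taylor, \emph{Efficient first-order methods for convex minimization: a constructive approach}, Math. Program. \textbf{184} (2020), 183--220.

\bibitem[Gof82]{Gof82} J.-L. Goffin, \emph{On the nonpolynomiality of the relaxation method for systems of linear inequalities}, Math. Programming \textbf{22} (1982), 93--103.

\bibitem[GI83]{GI83} D. Goldfarb and A. Idnani, \emph{A numerically stable dual method for solving strictly convex quadratic programs}, Math. Programming \textbf{27} (1983), 1--33.

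\bibitem[GBH26]{GBH26} V. Guigues, R. Behling and A. Henarejos, \emph{Relaxed centralized circumcentered-reflection methods for convex feasibility: convergence and finite termination}, arXiv:2610.13713 (2026).

\bibitem[Her75]{Her75} G.T. Herman, \emph{A relaxation method for reconstructing objects from noisy X-rays}, Math. Programming \textbf{8} (1975), 1--19.

\bibitem[HC08]{HC08} G.T. Herman and W. Chen, \emph{A fast algorithm for solving a linear feasibility problem with application to intensity-modulated radiation therapy}, Linear Algebra Appl. \textbf{428} (2008), 1207--1217.

\bibitem[KRZ22]{KRZ22} V.I. Kolobov, S. Reich and R. Zalas, \emph{Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems}, Math. Program. \textbf{194} (2022). Numbering as in arXiv:1905.05660.

\bibitem[Meg84]{Meg84} N. Megiddo, \emph{Linear programming in linear time when the dimension is fixed}, J. ACM \textbf{31} (1984), 114--127.

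\bibitem[MS54]{MS54} T.S. Motzkin and I.J. Schoenberg, \emph{The relaxation method for linear inequalities}, Canad. J. Math. \textbf{6} (1954), 393--404.

\bibitem[NY83]{NY83} A.S. Nemirovsky and D.B. Yudin, \emph{Problem complexity and method efficiency in optimization}, Wiley, 1983.

\bibitem[Pan13]{Pan13} C.H.J. Pang, \emph{Set intersection problems: Integrating projection and quadratic programming algorithms}, arXiv:1307.0053 (2013).

\bibitem[Pol69]{Pol69} B.T. Polyak, \emph{The conjugate gradient method in extremal problems}, USSR Comput. Math. Math. Phys. \textbf{9} (1969), no. 4, 94--112.

\bibitem[Pol01]{Pol01} B.T. Polyak, \emph{Random algorithms for solving convex inequalities}, Inherently parallel algorithms in feasibility and optimization and their applications, Elsevier, 2001, 409--422.

\bibitem[Roc70]{Roc70} R.T. Rockafellar, \emph{Convex analysis}, Princeton University Press, 1970.

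\bibitem[Tel82]{Tel82} J. Telgen, \emph{On relaxation methods for systems of linear inequalities}, European J. Oper. Res. \textbf{9} (1982), 184--189.

\end{thebibliography}

\end{document}
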